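# $\mathcal C^k$-approximation with rational functions whose denominators have positive coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holler and Morina showed that rational functions whose denominators consist of even powers with positive coefficients approximate the ReQU in $\mathcal C^1$ faster than any power of the degree $n$. We prove that this depends on the kink being at the origin. For $\operatorname{ReQU}(x-a)$ with $0<a<1$, the optimal error on $[0,1]$ is asymptotic to $0.8801\ldots\cdot a/(n\log n)$. We determine the corresponding constant for every spline, and we prove matching direct and inverse theorems in terms of logarithmic potentials. As a consequence, these denominators improve on the polynomial rate for all Hölder functions with singularities in a compact set $K\subset(0,1)$ if and only if $K$ has logarithmic capacity zero.

## 1 Introduction

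Rational functions resolve isolated singularities far better than polynomials. For $|x|$ on $[-1,1]$, the polynomial error is of order $1/n$, while the rational error is root-exponential [9] and in fact asymptotic to $8e^{-\pi\sqrt n}$ [14]. This underlies the comparison of rational functions with free-knot splines [11] and the expressivity results for rational neural networks [16, 6, 15].

Holler and Morina [8] take this approach to first order. They approximate $\operatorname{ReQU}(x)=\max(x,0)^2$ in $\mathcal C^1([-1,1])$ with error $\mathcal O(n^{-K})$ for every $K$, and they use translates of these approximants to treat splines and Hölder functions. They observe that their denominators for the ReQU contain only even powers with positive coefficients [8, Remark 8]. They then state that their spline approximants inherit this form, and conclude that this restricted class is already a strong approximation tool [8, Remark 13].

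The restriction is attractive in practice, because it excludes poles through sign constraints on the parameters. A related constraint in the Bernstein basis is used by Chok and Vasil [7]. We ask exactly how much can be achieved under it.

The closest earlier work is that of P. B. Borwein [2, 3, 4] on the uniform norm in one variable; see also [10]. His inverse theorems show that, for functions of finite smoothness, denominators with positive coefficients cannot be far more efficient than polynomials. This qualitative limitation is therefore due to him. We know of no earlier exact asymptotics for splines in this class, and of no characterization of the functions that it approximates at a given algebraic rate.

Our proofs borrow three classical ideas. Rescaling to entire functions of exponential type goes back to Bernstein [1]. For prescribed poles, the derivative of the phase of a Blaschke product acts as a local degree, as in the inequalities of Borwein and Erdélyi [5] and the Jackson-type operators of Rusak [13]. We also use Hermite's contour formula for the interpolation error. The new ingredient is that the local degrees available to a denominator of degree $n$ with positive coefficients are, up to constants, the logarithmic potentials of measures of mass $n$.

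**Contributions.** We determine the optimal $\mathcal C^k$-error for splines, including its constant (Theorem 7). The lower bound holds for all denominators with nonnegative coefficients, and even denominators attain it. In particular, the structural statement in [8, Remark 13] is false, and no other construction gives superpolynomial convergence to splines in this class. We then prove direct and inverse estimates for general functions (Theorem 12). They identify logarithmic capacity as the quantity that decides whether the polynomial rate can be improved (Theorem 14).

**Structure of the paper.** Section 2 contains a growth estimate and a construction of approximants. Subsection 3.1 treats splines, Subsection 3.2 general functions, and Subsection 3.3 consequences in several variables.

## 2 Auxiliary results

We write $x_+=\max(x,0)$, and $\mathcal P_n$ for the real polynomials of degree at most $n$. The norm $\|f\|_{\mathcal C^k}$ is the largest supremum norm on $[0,1]$ of a derivative of order at most $k$.

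**Definition 1 (Positive denominators).** Let $\mathcal R_n^+$ consist of all $P/q$ with $P,q\in\mathcal P_n$, where $q$ has nonnegative coefficients and $q(0)>0$. The polynomials need not be coprime. Let $\mathcal R_n^{\rm ev}$ be the subclass in which $q$ contains only even powers. The $\mathcal C^k$-distances from $f$ to these classes are denoted by
$$E_n^+(f)_k\le E_n^{\rm ev}(f)_k .$$
A statement about $E_n(f)_k$ is asserted for both.

**Remark 2 (Degree).** Both classes contain $\mathcal P_n$. In either class, the sum of elements with indices $n$ and $n'$ has index $n+n'$. Differentiating $j$ times maps $\mathcal R_n^+$ into $\mathcal R_{(j+1)n}^+$.

Fix $0<\delta\le1/8$ and put $J=[2\delta,1-2\delta]$. In this section, positive constants $c,C$, and those implicit in $\asymp$, depend only on $\delta$ and on the orders of the derivatives involved. Constants in an index are taken to be integers.

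All measures are finite positive measures on $[0,1]$, and $|\mu|$ is the mass of $\mu$. For $x\in[0,1]$ and $0<h\le1$ define
$$U^\mu(x)=\int\log\frac e{|x-t|}\,d\mu(t),\qquad \ell_h(t)=\log\frac e{\max(|t|,h)},\qquad U_h^\mu(x)=\int\ell_h(x-t)\,d\mu(t).$$
On $[-1,1]$ the kernel $\ell_h$ is at least $1$ and has Lipschitz constant at most $1/h$. Consequently,
$$\ell_h(t')\le\Big(1+\frac{|t-t'|}h\Big)\ell_h(t),\tag{1}$$
and $U_h^\mu$ satisfies the same inequality. Moreover, $|\mu|\le U_h^\mu\le|\mu|\log(e/h)$ and
$$\ell_h\le\ell_{h'}\le\frac{\log(e/h')}{\log(e/h)}\,\ell_h\qquad\text{for }h'\le h.\tag{2}$$

All our lower bounds come from the following estimate.

**Lemma 3.** *Let $q\in\mathcal P_n$ have nonnegative coefficients, with $q(0)>0$. There is a measure $\mu$ with $|\mu|\le n$ and the following property. Let $P\in\mathcal P_{2n}$, and let $w$ be a complex polynomial such that $|w|\ge1$ on the closed upper half-plane and $|P/q|\le|w|\le e^n$ on $[0,1]$. Then, for $z=\xi+iy$ with $\xi\in J$ and $0\le y\le\delta/n$,*
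$$\Big|\frac{P(z)}{q(z)}\Big|\le2|w(z)|\exp\Big(y\Big(\frac{U_{1/n}^\mu(\xi)}{\pi\xi}+Cn\Big)\Big).$$

*Proof.* Write $q(t)=\sum q_jt^j$ and $u=\log q$. The probability distribution $q_jt^j/q(t)$ on $\{0,\dots,n\}$ has mean $tu'(t)$ and variance $t(tu'(t))'$. Hence $d\mu=(tu'(t))'\,dt$ is a positive measure on $[0,1]$ with mass at most $n$ and density at most $n^2/(4t)$. Since $u'\ge0$, we also have $u''\,dt\le t^{-1}d\mu$.

For $|x-\xi|\le\delta$, Taylor's formula gives
$$u(x)-u(\xi)-u'(\xi)(x-\xi)\le H(x):=\int_{\min(x,\xi)}^{\max(x,\xi)}|x-t|\,\frac{d\mu(t)}t .$$
By Fubini's theorem,
$$\int_{\xi-\delta}^{\xi+\delta}\frac{H(x)}{(x-\xi)^2}\,dx\le\int_{\xi-\delta}^{\xi+\delta}\log\frac\delta{|t-\xi|}\,\frac{d\mu(t)}t\le\frac{U_{1/n}^\mu(\xi)}\xi+Cn.\tag{3}$$
In the last step, replacing $1/t$ by $1/\xi$ costs at most $C|\mu|$. By the density bound, truncating the logarithm costs at most $Cn^2\int_0^{1/n}\log\frac1{nt}\,dt=Cn$.

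Let $D$ be the upper half-disc with centre $\xi$ and radius $\delta$. On $[0,1]$ we have $|P|\le e^nq(1)\le(e/\xi)^nq(\xi)$. Bernstein's bound for the growth of a polynomial off an interval therefore gives $|P|\le C^nq(\xi)$ on $\overline D$. As $0\le u'(\xi)\le n/\xi$, the subharmonic function
$$v(\zeta)=\log|P(\zeta)/w(\zeta)|-u(\xi)-u'(\xi)(\operatorname{Re}\zeta-\xi)$$
is at most $Cn$ on $\overline D$. On the diameter it is at most $H$, and $H\ge0$. The semicircle has harmonic measure $\frac4\pi\arctan(y/\delta)$ at $z$. For $y>0$, the maximum principle and (3) yield
$$v(z)\le\frac1\pi\int_{\xi-\delta}^{\xi+\delta}\frac{yH(x)}{(x-\xi)^2+y^2}\,dx+Cny\le y\Big(\frac{U_{1/n}^\mu(\xi)}{\pi\xi}+Cn\Big).$$

Finally, $\vartheta=\arg z$ lies in $[0,1/(2n)]$, so
$$|q(z)|\ge\operatorname{Re}\big(e^{-in\vartheta/2}q(z)\big)\ge\cos(n\vartheta/2)\,q(|z|)\ge q(\xi)/2 .$$
The last two displays prove the lemma. ∎

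**Corollary 4.** *For every $r\in\mathcal R_n^+$ there is a measure $\mu$ with $n\le|\mu|\le2n$ such that, for all $m\ge0$ and $x\in J$,*
$$|r^{(m)}(x)|\le C\,U_{1/n}^\mu(x)^m\|r\|_{\mathcal C^0}\le C\,(n\log(en))^m\|r\|_{\mathcal C^0}.$$

*Proof.* Assume $\|r\|_{\mathcal C^0}=1$. Apply Lemma 3 with $w=1$ and with $\delta/2$ in place of $\delta$, and add an arbitrary measure of mass $n$ to the resulting measure. Then $\lambda=U_{1/n}^\mu(x)\ge n$. By (1) and reflection in the real axis, $|r|\le C$ on the disc with centre $x$ and radius $\delta/(2\lambda)$. Cauchy's estimate gives the claim. ∎

We now turn to constructions. Let $q$ be a real polynomial without real zeros, and let $z_l$ be its zeros in the upper half-plane, counted with multiplicity. Define
$$B(z)=\prod_l\frac{z-z_l}{z-\bar z_l},\qquad\Pi(x,y)=\sum_l\frac{2\operatorname{Im}z_l}{|x+iy-\bar z_l|^2}.$$
On the real line $B=e^{i\theta}$ with a smooth real phase $\theta$, and
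$$\theta'(x)=\Pi(x,0)=2\sum_l\operatorname{Im}\frac1{x-z_l},\qquad-\log|B(x+iy)|\ge y\,\Pi(x,y)\quad(y\ge0).\tag{4}$$
The inequality follows by applying $-\log t\ge(1-t^2)/2$ to the modulus of each factor. For real $a$, the function
$$S_a=\frac1{2i}\Big(\frac B{B(a)}-\frac{B(a)}B\Big)\tag{5}$$
equals $\sin(\theta-\theta(a))$ on the real line. It has the form $P/q$ with $P\in\mathcal P_{\deg q}$.

**Lemma 5.** *Let $q(x)=1+(x/b)^\nu$, where $b\in J$ and $\nu\ge2$ is even. For $x,y\in[0,1]$ and $j\ge2$,*
$$\Pi(x,y)\asymp\nu\,\ell_{\max(y,1/\nu)}(x-b),\qquad|\theta^{(j)}(x)|\le C\nu^j,\qquad\theta'(b)=\frac{\nu\log\nu}{\pi b}+\mathcal O(\nu).$$

*Proof.* Here $z_l=be^{i\vartheta_l}$ with $\vartheta_l=(2l-1)\pi/\nu$ for $1\le l\le\nu/2$. Considering $x\ge b/2$ and $x<b/2$ separately shows that
$$|x-z_l|^2=(x-b)^2+4xb\sin^2(\vartheta_l/2)\asymp(x-b)^2+\vartheta_l^2 .$$
Thus $|x+iy-\bar z_l|^2\asymp\Delta^2+\vartheta_l^2$, where $\Delta=\max(|x-b|,y,1/\nu)$.

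We have $\operatorname{Im}z_l\le\vartheta_l$ for all $l$, and $\operatorname{Im}z_l\ge c\vartheta_l$ if $\vartheta_l\le\pi/2$. The sum of $\vartheta_l/(\Delta^2+\vartheta_l^2)$ is comparable to $\nu\log(e/\Delta)$, whether it runs over all $l$ or only over those with $\vartheta_l\le\pi/2$. This proves the first claim.

By (4), $|\theta^{(j)}(x)|\le C\sum_l\vartheta_l^{-j}\le C\nu^j$. The last claim follows from
$$b\,\theta'(b)=\sum_l\cot(\vartheta_l/2)=\sum_l\Big(\frac{2\nu}{(2l-1)\pi}+\mathcal O(1)\Big).\qquad∎$$

Products of these binomials realize every potential up to constants. This gives a converse to Corollary 4.

**Lemma 6.** *Let $k\ge0$, $m\ge2$ and $|\mu|=n\in\mathbb N$. Suppose that $g\in\mathcal C^{k+m}([0,1])$, that $g^{(k+m)}$ vanishes outside $J$, and that $|g^{(k+m)}|\le\epsilon\,(U_{1/n}^\mu)^m$. Then $E_{Cn}^{\rm ev}(g)_k\le C\epsilon$.*

*Proof.* Moving each point of $[0,1]$ to the nearest point of $J$ does not decrease the potential on $J$. We may therefore assume that $\mu$ is supported in $J$. Put $\Lambda=U_{1/n}^\mu$ and $p=k+m-1$. Since $\Lambda\ge n$, (1) gives
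$$A^{-1}\le\frac{\Lambda(x)}{\Lambda(a)}\le A,\qquad\text{where }A=A(x,a):=1+\Lambda(a)|x-a|.\tag{6}$$

**Choice of the denominator.** Partition $J$ into $\lceil\sqrt n\rceil$ intervals $J_i$ of equal length, with midpoints $b_i$. Let $\nu_i$ be the least even integer with $\nu_i\ge\mu(J_i)+\sqrt n$, and set
$$q(x)=\prod_i\big(1+(x/b_i)^{\nu_i}\big),\qquad n\le\deg q\le7n .$$
For $0\le y\le n^{-1/2}$, the number $\max(y,1/\nu_i)$ lies between $1/(7n)$ and $n^{-1/2}$. Comparing both sides with $\ell_{n^{-1/2}}$ by means of (1) and (2), we find
$$\ell_{\max(y,1/\nu_i)}(x-b_i)\asymp\ell_{1/n}(x-t)\qquad(x\in[0,1],\ t\in J_i).$$
Since $\nu_i\asymp\mu(J_i)+n|J_i|$, summing the first estimate of Lemma 5 over the factors of $q$ gives
$$\Pi(x,y)\asymp\Lambda(x)+n\int_J\ell_{1/n}(x-t)\,dt\asymp\Lambda(x)\qquad(0\le y\le n^{-1/2}).$$
For $n^{-1/2}\le y\le1$, the same lemma and $\Lambda\le n\log(en)$ give $y\Pi(x,y)\ge cny\ge c\sqrt{\Lambda(x)y}$. It also gives $|\theta^{(j)}|\le Cn^j$ for $j\ge2$.

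Fix $a\in J$ and put $\lambda=\Lambda(a)$. By (4) and (5), for $x\in[0,1]$, $l\le k+1$ and $|y|\le1$,
$$|S_a^{(l)}(x)|\le C\Lambda(x)^l,\qquad|S_a(a+iy)|\ge\sinh\big(c\min(\lambda|y|,\sqrt{\lambda|y|})\big).\tag{7}$$

**Approximation of one truncated power.** Let
$$\sigma(z)=\frac{S_a(z)}{\lambda(z-a)},\qquad W=\sigma^{k+5}.$$
For $l\le k$ and $x\in[0,1]$, (6) and (7) imply $|\sigma^{(l)}(x)|\le C\lambda^lA^{l-1}$. If $|x-a|\ge1/\lambda$, this follows from Leibniz' rule. Otherwise it follows from $\sigma(x)=\lambda^{-1}\int_0^1S_a'(a+t(x-a))\,dt$. Using also the second part of (7), we obtain
$$|W^{(l)}(x)|\le C\lambda^lA^{-5}\quad(l\le k),\qquad\frac1{|W(a+iy)|}\le\frac C{(1+\lambda|y|)^{p+1}}\quad(|y|\le1).\tag{8}$$

For $x\in[0,1]\setminus\{a\}$, Cauchy's formula on the rectangle $[a,2]\times[-1,1]$ reads
$$(x-a)_+^p=\frac1{2\pi i}\oint\frac{(\zeta-a)^p}{\zeta-x}\,d\zeta .$$
The contribution of the top, bottom and right sides is holomorphic and bounded by $C$ on the disc $|x-\frac12|\le\frac34$. We replace it by its Taylor polynomial of degree $n$ at $\frac12$, at a $\mathcal C^k$-cost of $Ce^{-cn}$.

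On the left side we replace $1/(\zeta-x)$ by
$$\frac{1-W(x)/W(\zeta)}{\zeta-x}.$$
As a function of $x$, this is a polynomial of degree less than $(k+5)\deg q$ divided by $q(x)^{k+5}$. The replacement causes the error $W(x)H_a(x)$, where
$$H_a(x)=\frac1{2\pi i}\int_{a+i}^{a-i}\frac{(\zeta-a)^p}{W(\zeta)(\zeta-x)}\,d\zeta .$$
Since $l\le k\le p-1$, (8) gives
$$|H_a^{(l)}(x)|\le C\int_0^\infty\frac{y^{p-l-1}}{(1+\lambda y)^{p+1}}\,dy\le C\lambda^{l-p}.$$

Let $R_a$ be the real part of the resulting approximant. As $\lambda\le n\log(en)$, we have $e^{-cn}\le C\lambda^{1-m}A^{-5}$. Leibniz' rule and $k-p=1-m$ now give
$$\Big|\frac{d^l}{dx^l}\big((x-a)_+^p-R_a(x)\big)\Big|\le C\Lambda(a)^{1-m}A^{-5}\qquad(l\le k).\tag{9}$$
By continuity this also holds at $x=a$. The functions $R_a$ depend continuously on $a$ and lie in the single linear space $q^{-k-5}\mathcal P_{Cn}$.

**Superposition.** Let $T\in\mathcal P_p$ be the Taylor polynomial of $g$ at $0$. Then
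$$g(x)=T(x)+\frac1{p!}\int_Jg^{(p+1)}(a)(x-a)_+^p\,da .$$
Replacing $(x-a)_+^p$ by $R_a(x)$ produces an element of $\mathcal R_{Cn}^{\rm ev}$. By (9), the error in each derivative of order at most $k$ is bounded by $C\epsilon\int_J\Lambda(a)A^{-5}\,da$. From (6) we get $\Lambda(a)\le A\Lambda(x)$ and $1+\Lambda(x)|x-a|\le A^2$. Hence
$$\int_J\Lambda(a)A^{-5}\,da\le\int_{\mathbb R}\frac{\Lambda(x)}{(1+\Lambda(x)|x-a|)^2}\,da=2 .\qquad∎$$

## 3 Main results

From now on, constants may also depend on the target function and on fixed exponents, unless stated otherwise.

### 3.1 Exact asymptotics for splines

For $s\in\mathbb N$ define
$$\kappa_s=\inf\Big\{\sup_{t\in\mathbb R}|t_+^s-G(t)|:\ G\text{ entire of exponential type at most }1\Big\}.$$
Since $2t_+=t+|t|$, the number $2\kappa_1=0.28016\ldots$ is Bernstein's constant [1, 17].

We will use Jackson's theorem on the line: if $F^{(m-1)}$ has Lipschitz constant $\epsilon$ on $\mathbb R$, then $F$ is uniformly within $C\epsilon$ of an entire function of type at most $1$. To obtain this function, convolve $F$ with a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$.

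In particular, $\kappa_s<\infty$. Moreover $\kappa_s>0$. Indeed, every $G$ at finite distance from $t_+^s$ has spectrum in $[-1,1]$, whereas $t_+^s$ has a nonzero pairing with some Schwartz function with spectrum in $[2,3]$.

**Theorem 7.** *Let $0\le k<p$ be integers and $s=p-k$. Let*
$$f(x)=g(x)+\sum_{j=1}^Mc_j(x-a_j)_+^p,$$
*where $0<a_1<\dots<a_M<1$, all $c_j\ne0$, and $g^{(p)}$ is Lipschitz continuous on $[0,1]$. Then*
$$\lim_{n\to\infty}(n\log n)^sE_n(f)_k=\frac{p!}{s!}\,\kappa_s\Big(\pi\sum_{j=1}^Ma_j|c_j|^{1/s}\Big)^s .$$

Every spline in $\mathcal C^k([0,1])$ other than a polynomial has this form, with $p$ the lowest order of a derivative that jumps.

*Proof.* Put $L=n\log n$, $\gamma=p!\,\kappa_s/s!$ and $\Sigma=\sum_ja_j|c_j|^{1/s}$. Choose $\delta$ so that all knots are interior points of $J$. We first prove the lower bound for $E_n^+$. We then construct a model approximant on the line and transfer it to $\mathcal R_n^{\rm ev}$.

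**Lower bound.** Suppose that, along a subsequence, $r_n\in\mathcal R_n^+$ and $\|f-r_n\|_{\mathcal C^k}\le AL^{-s}$ for a constant $A>0$. Let $\mu_n$ be the measure that Lemma 3 assigns to the denominator of $r_n$. The knots are distinct, so $\sum_j\ell_{1/n}(a_j-t)\le\log n+C$ for $t\in[0,1]$. Along a further subsequence,
$$U_{1/n}^{\mu_n}(a_j)/L\to\tau_j\quad\text{for all }j,\qquad\sum_j\tau_j\le1.\tag{10}$$

Fix $j$. Let $T$ be the Taylor polynomial of degree $p$ of $f-c_j(x-a_j)_+^p$ at $a_j$. For $l\le k$, the $l$-th derivative of the remainder is at most $C|x-a_j|^{p+1-l}$ in modulus on $[0,1]$. Let $T_n$ be the Taylor polynomial of degree $k-1$ of $r_n-f$ at $a_j$, with $T_n=0$ if $k=0$. Define
$$G_n(z)=L^p\,(r_n-T-T_n)(a_j+z/L).$$
For real $t$ with $a_j+t/L\in[0,1]$ we have
$$|G_n(t)|\le C|t|^p+A|t|^k\le C_1|1-it|^p,\qquad\Big|G_n^{(k)}(t)-c_j\frac{p!}{s!}t_+^s\Big|\le A+\frac{C|t|^{s+1}}L,\tag{11}$$
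where $C_1\ge1$ is independent of $n$.

For large $n$, Lemma 3 applies to $r_n-T-T_n$ with $w(z)=C_1(1-iL(z-a_j))^p$. Since $L/n\to\infty$, the lemma together with (1) and (10) gives
$$|G_n(z)|\le2C_1|1-iz|^p\exp\Big(\Big(\frac{\tau_j}{\pi a_j}+o(1)\Big)\operatorname{Im}z\Big),$$
uniformly on compact subsets of the closed upper half-plane. Reflection gives the corresponding bound in the lower half-plane.

By Montel's theorem, a subsequence converges locally uniformly to an entire function $G$ of type at most $\tau_j/(\pi a_j)$. By (11), $G^{(k)}$ is within $A$ of $c_j\frac{p!}{s!}t_+^s$ on $\mathbb R$. For every $\sigma>\tau_j/(\pi a_j)$, the function $\sigma^sG^{(k)}(t/\sigma)$ has type at most $1$, so $|c_j|\gamma\le A\sigma^s$. Therefore
$$\pi a_j(|c_j|\gamma)^{1/s}\le A^{1/s}\tau_j .$$
Summing over $j$ and using (10) yields $A\ge\gamma(\pi\Sigma)^s$.

**A model approximant.** Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $X\ge1$ write
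$$t_+^p=\phi(t)+\psi(t),\qquad\phi(t)=t_+^p\,\chi(t/X).$$
Then $\psi$ is smooth, and $\psi^{(p+1)}$ is supported in $[X,2X]$ and bounded by $C/X$. We claim that some finite real linear combination $V(t)=\sum_lv_l\frac{\sin t}{t-l\pi}$ satisfies
$$\sup_{\mathbb R}|\phi^{(k)}-V^{(k)}|\le\gamma+C/X.\tag{12}$$

The definition of $\kappa_s$ and Jackson's theorem for $\psi^{(k)}$ give a bounded entire function $G$ of type at most $1$ that is within $\gamma+C/X$ of $\phi^{(k)}$. The function $\phi^{(k)}$ is continuous and compactly supported. Hence, for small $h>0$, replacing $G(t)$ by $G((1-h)t)\frac{\sin ht}{ht}$ increases the error by at most $1/X$.

We may thus assume that $G$ lies in the Paley–Wiener space of square integrable functions with spectrum in $[-1,1]$. This space embeds continuously in $L^\infty$ and has the orthogonal basis $\frac{\sin t}{t-l\pi}$, $l\in\mathbb Z$. On it, $k$-fold differentiation is bounded and has dense range. So $G$ is a uniform limit of $k$-th derivatives of finite combinations of the basis functions. Taking real parts proves (12).

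**Transfer to rational functions.** Fix $0<\eta<1$. Let $\nu_j$ be the largest even integer not exceeding $(1-\eta)\,n\,a_j|c_j|^{1/s}/\Sigma$. Let $\theta_j$ be the phase belonging to $1+(x/a_j)^{\nu_j}$, and put $\lambda_j=\theta_j'(a_j)$. By Lemma 5,
$$|c_j|\lambda_j^{-s}L^s\to\Big(\frac{\pi\Sigma}{1-\eta}\Big)^s\qquad\text{for every }j.\tag{13}$$

Fix $j$ and use the variable $t=\lambda_j(x-a_j)$ for $x\in[0,1]$. By Lemma 5, the function $\Theta_n(t)=\theta_j(x)-\theta_j(a_j)$ satisfies
$$\Theta_n(0)=0,\qquad\Theta_n'(0)=1,\qquad0<\Theta_n'\le C,\qquad|\Theta_n^{(i)}|\le C_\eta(\log n)^{-i}\quad(i\ge2).$$
So $\Theta_n(t)\to t$ locally uniformly with all derivatives. For the finitely many $l$ occurring in $V$ and large $n$, there are points $t_{l,n}\to l\pi$ with $\Theta_n(t_{l,n})=l\pi$. Set
$$V_n(t)=\sum_lv_l\frac{\sin\Theta_n(t)}{t-t_{l,n}} .$$
By (5), this belongs to $\mathcal R_{\nu_j}^{\rm ev}$ as a function of $x$.

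Each quotient is the mean of $(\sin\Theta_n)'$ between $t_{l,n}$ and $t$. Hence $V_n\to V$ locally uniformly with all derivatives. For large $|t|$, the derivatives of $V_n$ and $V$ up to order $k$ are $\mathcal O(1/|t|)$, uniformly in $n$. These derivatives therefore converge uniformly on the whole rescaled interval.

It follows that the error $e_j(x)=c_j\lambda_j^{-p}(\phi-V_n)(\lambda_j(x-a_j))$ satisfies
$$|e_j^{(k)}|\le|c_j|\lambda_j^{-s}\big(\gamma+C/X+o(1)\big).$$
Its derivatives of order less than $k$ are $o(L^{-s})$, and so is $e_j^{(k)}$ outside any fixed neighbourhood of $a_j$. The errors from different knots thus do not accumulate, and (13) gives
$$\limsup_{n\to\infty}L^s\Big\|\sum_je_j\Big\|_{\mathcal C^k}\le(\gamma+C/X)\Big(\frac{\pi\Sigma}{1-\eta}\Big)^s.\tag{14}$$

So far we have used degree at most $(1-\eta)n$. It remains to approximate $g$ and the functions $g_j(x)=\lambda_j^{-p}\psi(\lambda_j(x-a_j))$. Let $n'=\lfloor c\eta n\rfloor$ with a small constant $c$. Applying Jackson's theorem to $g^{(k)}$ and integrating gives a polynomial of degree $n'$ with $\mathcal C^k$-error $\mathcal O(n^{-s-1})=o(L^{-s})$.

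The derivative $g_j^{(p+1)}$ is bounded by $C\lambda_j/X$, and for large $n$ it is supported within $1/n'$ of $a_j$. If $\mu$ is the point mass of size $n'$ at $a_j$, then $U_{1/n'}^\mu=n'\log(en')\ge c_\eta\lambda_j$ on this support. Lemma 6 with $m=s+1$ gives
$$E_{Cn'}^{\rm ev}(g_j)_k\le C_\eta\lambda_j^{-s}/X,$$
where $C_\eta$ is independent of $X$.

For small $c$, the total degree of all approximants is at most $n$. Together with (14), this proves
$$\limsup_{n\to\infty}L^sE_n^{\rm ev}(f)_k\le(\gamma+C_\eta/X)\Big(\frac{\pi\Sigma}{1-\eta}\Big)^s .$$
Letting $X\to\infty$ and then $\eta\to0$ completes the proof. ∎

The case $p=2$, $k=1$ is the setting of [8].

**Corollary 8.** *For $0<a<1$,*
$$\lim_{n\to\infty}n\log n\;E_n\big(\operatorname{ReQU}(\cdot-a)\big)_1=2\pi\kappa_1a=0.8801\ldots\cdot a .$$

**Remark 9 (Translated denominators).** For a fixed mesh, the approximants to $B$-splines in the proof of [8, Theorem 11] converge in $\mathcal C^1$ faster than any power of their degree. By Theorem 7, they cannot have denominators of the form stated in [8, Remark 13] once the degree is large. This remains true if numerator and denominator are multiplied by a common factor of polynomially bounded degree. The reason is that the translation $x\mapsto x-a$ does not preserve that form.

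Theorem 11 and Corollary 12 of [8] do not rely on this remark. The Hölder rate of that corollary also remains attainable in the restricted class, because polynomials attain it.

**Remark 10 (Bernstein denominators).** The denominators in [7] have the form $\sum_jw_j\binom njt^j(1-t)^{n-j}$ with $w_j\ge0$ and $w_0,w_n>0$. With numerators in $\mathcal P_n$, the resulting class contains $\mathcal R_n^+$. Conversely, the substitution $t=2x/(1+2x)$ maps it into $\mathcal R_n^+$ and turns $|t-\frac12|$ into a function covered by Theorem 7. Its best uniform error for $|t-\frac12|$ on $[0,1]$ is therefore of exact order $1/(n\log n)$.

### 3.2 Characterization by logarithmic potentials

We now allow arbitrary singularities in the interior of the interval. A function that is smooth near $0$ and $1$ differs from one supported in $(0,1)$ by a smooth function, which polynomials approximate faster than any power of $n$. We therefore consider $f\in\mathcal C^k(\mathbb R)$ supported in $[4\delta,1-4\delta]$.

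**Definition 11 (Local scale and its mass).** Fix $m\ge2$. For $\epsilon>0$, let $\rho_\epsilon(x)$ be the supremum of all $h\in(0,1]$ such that $f^{(k)}$ is uniformly within $\epsilon$ of an element of $\mathcal P_{m-1}$ on $[x-h,x+h]$. Define
$$N_\epsilon(f)=\inf\big\{|\mu|:\ U^\mu\ge1/\rho_\epsilon\text{ on }[0,1]\big\}.$$

The function $\rho_\epsilon$ is $1$-Lipschitz and has a positive lower bound, and $N_\epsilon(f)$ is nonincreasing in $\epsilon$. Since $U^\mu\ge|\mu|$ and $\int_0^1U^\mu\le3|\mu|$,
$$\frac13\int_0^1\frac{dx}{\rho_\epsilon(x)}\le N_\epsilon(f)\le\max_{[0,1]}\frac1{\rho_\epsilon}.$$
Up to constants, the left side counts the intervals of a mesh adapted to $\rho_\epsilon$, and the right side those of a uniform mesh that resolves it. Positive denominators are governed by the quantity in between.

**Theorem 12.** *The following statements hold with $C=C(\delta,k,m)$.*

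*(a) For every integer $n>N_\epsilon(f)$, we have $E_{Cn}^{\rm ev}(f)_k\le C\epsilon$.*

*(b) Let $e_0\ge e_1\ge\dots>0$ satisfy $e_0\ge\|f\|_{\mathcal C^k}$ and $e_l>E_{2^l}^+(f)_k$ for $l\ge1$. Then, for every integer $L\ge1$,*
$$N_{2e_L}(f)\le C\sum_{l=1}^L2^l\Big(\frac{e_{l-1}}{e_L}\Big)^{1/m}.$$

*Proof.* Write $F=f^{(k)}$.

**Direct estimate.** Choose $\mu$ with $|\mu|=n$ and $U^\mu\ge1/\rho_\epsilon$. We first show that the potential may be truncated. Fix $x\in[0,1]$, put $h=\rho_\epsilon(x)$, and let $I\subset[0,1]$ be an interval of length $h$ containing $x$. On $I$ we have $\rho_\epsilon\le2h$.

The mean of $\log(e/|\cdot-t|)$ over $I$ is at most $C\ell_h(x-t)$. This is immediate if $|x-t|\ge2h$, and otherwise the mean is at most $1+\log(2e/h)$. Averaging $U^\mu$ over $I$ therefore gives
$$\frac1{2h}\le CU_h^\mu(x)\le Cn\log\frac eh .$$
Hence $1/h\le Cn^2$, and (2) yields
$$1/\rho_\epsilon\le CU_{1/n}^\mu\qquad\text{on }[0,1].\tag{15}$$

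Next we smooth $F$. Let $x_0=0$, $h_i=\frac\delta4\rho_\epsilon(x_i)$ and $x_{i+1}=x_i+h_i$. Since $\rho_\epsilon$ is $1$-Lipschitz, $h_{i-1}\le2h_i<\rho_\epsilon(x_i)$. For $i\ge1$ we can thus choose $P_i\in\mathcal P_{m-1}$ with $|F-P_i|\le\epsilon$ on $[x_{i-1},x_{i+1}]$. We take $P_i=0$ if $F$ vanishes there, and $P_0=0$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[x_i,x_{i+1}]$ define
$$G(x)=P_i(x)+\chi\Big(\frac{x-x_i}{h_i}\Big)\big(P_{i+1}(x)-P_i(x)\big).$$
Then $G$ is smooth and supported in $J$, and $|F-G|\le\epsilon$. On $[x_i,x_{i+1}]$ we have $|P_{i+1}-P_i|\le2\epsilon$, so Markov's inequality gives
$$|G^{(m)}|\le C\epsilon h_i^{-m}\le C\epsilon\rho_\epsilon^{-m}.$$
Let $g$ be the $k$-fold primitive of $G$ taken from $0$. Then $\|f-g\|_{\mathcal C^k}\le\epsilon$. By (15), Lemma 6 applies to $g$ with $C\epsilon$ in place of $\epsilon$. This proves (a).

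**Inverse estimate.** Let $r_0=0$, and choose $r_l\in\mathcal R_{2^l}^+$ with $\|f-r_l\|_{\mathcal C^k}\le e_l$ for $l\ge1$. The function $(r_l-r_{l-1})^{(k)}$ is bounded by $2e_{l-1}$ and belongs to $\mathcal R_{n_l}^+$, where $n_l=(k+1)2^{l+1}$. Let $\mu_l$ be the measure that Corollary 4 assigns to it, and set
$$\alpha_l=(e_{l-1}/e_L)^{1/m}\ge1,\qquad\Phi=\sum_{l=1}^L\alpha_lU_{1/n_l}^{\mu_l}\ge n_L .$$
On $J$ we obtain
$$|r_L^{(k+m)}|\le Ce_L\sum_{l=1}^L\big(\alpha_lU_{1/n_l}^{\mu_l}\big)^m\le Ce_L\Phi^m .$$

Let $x\in[3\delta,1-3\delta]$ and $h=c/\Phi(x)$ with $c\le\delta$. Then $[x-h,x+h]\subset J$, and by (1) we have $\Phi\le2\Phi(x)$ on this interval. If $c$ is small enough, $r_L^{(k)}$ differs there by at most $e_L$ from its Taylor polynomial of degree $m-1$ at $x$. Hence $\rho_{2e_L}(x)\ge c/\Phi(x)$.

For the remaining $x\in[0,1]$ the same inequality holds, because $F$ vanishes on $[x-\delta,x+\delta]$. The potential of $c^{-1}\sum_l\alpha_l\mu_l$ therefore dominates $1/\rho_{2e_L}$. As $|\mu_l|\le2n_l$, this proves (b). ∎

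The two estimates match, including logarithmic factors in the rate.

**Corollary 13.** *Let $\omega(t)=t^s\log^\gamma(e+t)$ with real $0<s<m$ and $\gamma\ge0$. Then*
$$C^{-1}\limsup_{\epsilon\to0}\epsilon\,\omega(N_\epsilon(f))\le\limsup_{n\to\infty}\omega(n)E_n(f)_k\le C\limsup_{\epsilon\to0}\epsilon\,\omega(N_\epsilon(f)),$$
*where the values $0$ and $\infty$ are allowed and $C=C(\delta,k,m,s,\gamma)$.*

*Proof.* The function $\omega$ is increasing and satisfies $\omega(2t)\le C\omega(t)$.

Suppose that $A>\limsup\epsilon\,\omega(N_\epsilon)$. For large $n$, the choice $\epsilon=A/\omega(n)$ gives $N_\epsilon<n$. By Theorem 12(a), $E_{Cn}^{\rm ev}(f)_k\le CA/\omega(n)$. Monotonicity in the degree gives the second inequality.

Now suppose that $A>\limsup\omega(n)E_n^+(f)_k$. In Theorem 12(b) we may take $e_l=A/\omega(2^l)$ for all but finitely many $l$. Since $s<m$, the exceptional terms contribute $o(2^L)$. The others contribute at most
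$$C2^L\sum_{j\ge0}2^{-j(1-s/m)}(1+j)^{\gamma/m}\le C2^L .$$
For large $L$ and $2e_L\le\epsilon<2e_{L-1}$, it follows that $\epsilon\,\omega(N_\epsilon)\le2e_{L-1}\,\omega(C2^L)\le CA$. ∎

For noninteger $\beta>0$, let $\mathcal H^\beta$ be the space of $\mathcal C^{\lfloor\beta\rfloor}$ functions whose derivatives of order $\lfloor\beta\rfloor$ are Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$. For $k<\beta$, polynomials approximate these functions in $\mathcal C^k$ at the rate $\mathcal O(n^{-(\beta-k)})$. The next theorem determines when positive denominators improve on this rate.

**Theorem 14.** *Let $K\subset(0,1)$ be compact and nonempty, and let $\beta>k$ be noninteger. The following are equivalent.*

*(i) Every $f\in\mathcal H^\beta([0,1])$ that is $\mathcal C^\infty$ on $[0,1]\setminus K$ satisfies $E_n(f)_k=o(n^{-(\beta-k)})$.*

*(ii) $K$ has logarithmic capacity zero.*

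*Proof.* We use two classical theorems, both proved in [12]. If $K$ has capacity zero, Evans' theorem gives a probability measure $\sigma$ on $K$ with $U^\sigma=\infty$ on $K$. If $K$ has positive capacity, Frostman's theorem gives a probability measure $\sigma$ on $K$ whose potential is bounded above. Put $s=\beta-k$ and fix an integer $m>\max(s,1)$.

**Capacity zero.** Let $f$ be as in (i). Subtracting a smooth function, we may assume that $f$ is supported in $(0,1)$. Let $\sigma$ be Evans' measure and let $A>0$. By lower semicontinuity, $O=\{U^\sigma>A\}$ is a relatively open neighbourhood of $K$ in $[0,1]$.

For $\epsilon\le1$, Taylor's formula gives $1/\rho_\epsilon\le C\epsilon^{-1/s}$ everywhere, and $1/\rho_\epsilon\le C_A\epsilon^{-1/m}$ on $[0,1]\setminus O$. Since $U^\sigma\ge1$, a multiple of $\sigma$ shows that
$$N_\epsilon(f)\le CA^{-1}\epsilon^{-1/s}+C_A\epsilon^{-1/m}.$$
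As $A$ is arbitrary, $\epsilon N_\epsilon(f)^s\to0$. Corollary 13 gives (i).

**Positive capacity.** Fix a nonzero smooth function $\chi$ supported in $(-1,1)$. Let $h_l=Q^{-l}$ with $Q\ge2$ to be chosen, and let $K_l$ be a maximal subset of $K$ with mutual distances at least $2h_l$. Define
$$f=\sum_{l\ge1}f_l,\qquad f_l(x)=h_l^\beta\sum_{a\in K_l}\chi\Big(\frac{x-a}{h_l}\Big).$$
The terms of $f_l$ have disjoint supports, so $|f_l^{(j)}|\le C_jh_l^{\beta-j}$. To estimate an increment of $f^{(\lfloor\beta\rfloor)}$ between $x$ and $x'$, split the series at $h_l\approx|x-x'|$ and use this bound with $j=\lfloor\beta\rfloor+1$ and $j=\lfloor\beta\rfloor$. This shows that $f\in\mathcal H^\beta$. The series is locally finite outside $K$, so $f$ is smooth there. For large $Q$ it is supported in $(0,1)$.

Let $a\in K_l$. On $[a-h_l,a+h_l]$, the uniform distance from $f_l^{(k)}$ to $\mathcal P_{m-1}$ equals $c_0h_l^s$, where $c_0>0$ is independent of $l$ and $Q$. The sum of all other $f_i^{(k)}$ has distance from $\mathcal P_{m-1}$ at most
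$$C\sum_{i<l}h_i^{s-m}h_l^m+C\sum_{i>l}h_i^s\le C\big(Q^{-(m-s)}+Q^{-s}\big)h_l^s .$$
Choose $Q$ so large that this is less than $\epsilon_l:=c_0h_l^s/2$. Every point of $K$ is within $2h_l$ of $K_l$, so $\rho_{\epsilon_l}\le3h_l$ on $K$.

Let $\sigma$ be Frostman's measure. If $U^\mu\ge1/\rho_{\epsilon_l}$, then
$$\frac1{3h_l}\le\int U^\mu\,d\sigma=\int U^\sigma\,d\mu\le C|\mu| .$$
Thus $\epsilon_lN_{\epsilon_l}(f)^s\ge c>0$ for all $l$. By Corollary 13, (i) fails. ∎

For example, a middle-thirds Cantor set in $(0,1)$ has positive capacity. It therefore already prevents any improvement of the Hölder rate, although it has Lebesgue measure zero.

### 3.3 Consequences in several variables

On $[0,1]^d$ we define $\mathcal R_n^+$ and $E_n^+$ as before, using the total degree. Fixing all but one variable at values in $[0,1]$ gives an element of the univariate class. The first statement below is an inverse theorem of the kind studied in one variable in [2, 3].

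**Corollary 15.** *Let $f\in\mathcal C^k([0,1]^d)$.*

*(a) If $E_n^+(f)_k=\mathcal O(n^{-s})$, then $f\in\mathcal H^\beta$ on every compact cube in $(0,1)^d$, for every noninteger $\beta\in(k,k+s)$.*

*(b) If $f$ is a ReQU network with one hidden layer and is not a polynomial on $[0,1]^d$, then $E_n^+(f)_1\asymp1/(n\log n)$.*

*Proof.* (a) Applying Corollary 4 and Remark 2 in one variable after another gives
$$\|D^\alpha r\|_{\mathcal C(J^d)}\le C(n\log(en))^{|\alpha|}\|r\|_{\mathcal C([0,1]^d)}\qquad(r\in\mathcal R_n^+).$$
Choose $r_l\in\mathcal R_{2^l}^+$ with $\|f-r_l\|_{\mathcal C^k}\le C2^{-ls}$. Applied to the derivatives of $r_l-r_{l-1}$ of order at most $k$, the inequality yields
$$\|r_l-r_{l-1}\|_{\mathcal C^{k+j}(J^d)}\le C2^{-ls}(l2^l)^j\qquad(j\ge0).$$
Interpolating between consecutive $j$ bounds the $\mathcal H^\beta(J^d)$-norm by $C2^{-ls}(l2^l)^{\beta-k}$. This is summable in $l$, and $\delta$ is arbitrary.

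(b) If all restrictions of $f$ to axis-parallel segments were quadratic polynomials, Lagrange interpolation would show that $f$ is a polynomial. Some restriction is therefore a quadratic $\mathcal C^1$-spline whose second derivative jumps in $(0,1)$. Theorem 7 gives the lower bound.

For the upper bound it suffices to treat one neuron. Write its affine argument as $A_1-A_2/2$, where $A_1,A_2$ are affine with nonnegative coefficients. Adding a large constant to $A_1$ and twice that constant to $A_2$, we may assume $0<A_1\le A_2$ on the cube. The neuron then equals
$$A_2^2\operatorname{ReQU}\big(A_1/A_2-\tfrac12\big).$$
If $r\in\mathcal R_n^+$ is univariate, then $A_2^2\,r(A_1/A_2)\in\mathcal R_{n+2}^+$. Corollary 8 and the chain rule complete the proof. ∎

## 4 Conclusions

At a singularity inside $(0,1)$, a denominator of degree $n$ with positive coefficients provides a resolution of at best order $1/(n\log n)$. For splines we have found the exact constant, and allowing odd powers in the denominator does not change it. For general interior singularities, the required degree is governed by the least mass of a logarithmic potential that dominates the inverse local scale of the target. The fast approximation of splines in [8] thus depends on translating the activation, which takes the denominator out of the restricted class.

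Exact constants and a counterpart of Theorem 12 in several variables remain open.
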